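\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\ve}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\io}{\int_\Omega}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Scalar Reduction of a Neural Field with Adaptation up to the Drift Threshold, and Horseshoes on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a neural field with linear adaptation of strength $g$ and rate $\beta$ on the ring and the torus. For weak and slow adaptation, Park and Ermentrout formally reduced the motion of a bump to a Volterra equation for its position. We prove this reduction and show that the adaptation need be neither weak nor slow. If $g\le\beta+\ve$, and the input and the initial perturbation have size at most $\ve$, then the equation holds for all time with a remainder $O(\ve^2)$, uniformly in $\beta>0$. For fixed $g>\beta$ the theorem fails. We assume a smooth symmetric kernel, a smooth increasing firing rate, a linearly stable symmetric bump, and a sign condition that holds whenever the nonconstant Fourier modes of the kernel are nonnegative. Near $g=\beta$ we then construct sloshing and modulated traveling bumps of the full field on the ring. On the torus, under two further nondegeneracy conditions, we prove that for an open dense set of input profiles the full field has a horseshoe at every sufficiently small input amplitude, for suitable $g$ just above $\beta$.
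\end{abstract}

\section{Introduction}
A localized bump of activity is a standard model for the way a recurrent network stores a continuous quantity such as heading or position. Adaptation sets the bump in motion, and this motion has been proposed as a source of hippocampal activity sequences \cite{itskov}. Neural fields with adaptation support traveling pulses \cite{pinto,laing} and, in the presence of an input, bumps that slosh about a fixed location \cite{folias,efk}.

Many analyses of these solutions use a special form of the model, such as a Heaviside firing rate \cite{folias}, a cosine kernel \cite{efk}, or a projection onto a few modes about a Gaussian profile \cite{fung,emina}. For smooth firing rates, more is known near the drift bifurcation, where the bump begins to travel. Kilpatrick and Faye \cite{kf} perform a center manifold reduction there on the ring without input. Coombes, Schmidt and Avitabile \cite{csa} study drifting spots in the plane. Equations for position and velocity near a drift bifurcation are also familiar from reaction--diffusion systems \cite{emn}.

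The closest work is that of Park and Ermentrout \cite{pe}, who allow a general kernel, a smooth firing rate and a stationary input. They take the adaptation strength, the adaptation rate and the input all proportional to one small parameter, and derive a Volterra equation for the position of the bump. The derivation is a formal expansion without an error bound, and their evidence for chaos is numerical. In their discussion they ask why the adaptation must be both slow and weak.

We consider their model with translation invariant connections, as in their analysis, but with no scaling of the parameters:
\begin{equation}\label{eq:field}
u_t=-u+K*f(u)-gz+I(x),\qquad z_t=\beta(u-z).
\end{equation}
Here $x\in\Omega=(\R/2\pi\mathbb Z)^m$ with $m=1,2$, and $g\ge0$, $\beta>0$. Throughout, $K$ is smooth and \emph{symmetric}, meaning even in each coordinate and invariant under exchange of the coordinates. The function $f$ is smooth, $f'>0$, and $f,f',f''$ are bounded. Thus \eqref{eq:field} is globally well posed in $L^2(\Omega)^2$ for $I\in L^2$, and in $C(\Omega)^2$ for continuous $I$. A \emph{bump} is a nonconstant symmetric solution of
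\begin{equation}\label{eq:bump}
(1+g)U=K*f(U).
\end{equation}

Our goal is to show that the relevant small quantity is the excess $(g-\beta)_+$. Under the stability and sign hypotheses (H1), (H2) below, Theorem~\ref{th:main} establishes the Volterra equation for all time, with a quadratic remainder, whenever this excess, the input and the initial perturbation are small. One estimate covers the regime of \cite{pe}, weak adaptation of any rate, and adaptation of order one up to and slightly past the drift threshold $g=\beta$.

The paper is organized as follows. In Section~\ref{sec:phase} we prove the reduction and then derive an ordinary differential equation that is valid near the threshold. In Section~\ref{sec:ring} we use the latter to find periodic solutions of \eqref{eq:field} on the ring. In Section~\ref{sec:torus} we turn to the torus and prove that, near the threshold and under two nondegeneracy conditions, a generic weak input produces a horseshoe. We know of no earlier proof of chaotic bump motion in this model. We close by discussing the cases that remain open.

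\section{Derivation of the Phase Equation}\label{sec:phase}
We begin with some preliminaries. Let $\|\cdot\|$ be the $L^2$ norm, let $F=f(U)$, and write $U_\theta=U(\cdot+\theta)$, $F_\theta=F(\cdot+\theta)$. The operator
\[
L_\theta v=-(1+g)v+K*(f'(U_\theta)v)
\]
is self-adjoint for the inner product $(v,w)_\theta=\io f'(U_\theta)vw\,dx$, whose norm we denote by $|\cdot|_\theta$. Differentiating \eqref{eq:bump} gives $L_\theta\pa_iU_\theta=0$. In particular $1+g\le\|K\|_{L^1}\sup f'$. By \eqref{eq:bump}, $U$ and each of its derivatives are bounded in terms of $K$ and $f$, so $|\cdot|_\theta$ and $\|\cdot\|$ are uniformly equivalent. By symmetry, $(\pa_iU,\pa_jU)_0=\mu\delta_{ij}$ with $\mu>0$.

For $a\in\R^m$ define
\[
\ell_\theta v=\frac1\mu\io \nabla F_\theta\,v\,dx,\qquad
B_\theta(a,v)=\frac1\mu\io (a\cdot\nabla)\nabla F_\theta\;v\,dx,\qquad
\Pi_\theta v=v-\ell_\theta v\cdot\nabla U_\theta .
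\]
Then $\Pi_\theta$ is the $(\cdot,\cdot)_\theta$-orthogonal projection onto $\ker\ell_\theta$, and
\begin{equation}\label{eq:ids}
\ell_\theta(a\cdot\nabla U_\theta)=a,\quad \ell_\theta L_\theta=0,\quad
\ell_\theta U_\theta=\ell_\theta\pa_i\pa_jU_\theta=0,\quad
(\ell_\theta v)'=\ell_\theta v_t+B_\theta(\theta',v).
\end{equation}
The third identity holds because $\nabla F$ is odd and $U$ is even. Put
\[
V(\theta)=-\frac1\mu\io F_\theta I\,dx,\quad J(\theta)=\ell_\theta I=-\nabla V(\theta),\quad
H(\theta)=\ell_0U_\theta,\quad Q(\xi)=\xi\cdot B_0\big(\xi,(\xi\cdot\nabla)^2U\big).
\]
Apart from the factor $1/\mu$, the definitions of $J$ and $H$ are those of \cite{pe}. The function $H$ is odd and $DH(0)$ is the identity. We make two hypotheses, with some $\lambda>0$.
\begin{enumerate}
\item[(H1)] $\mu\ge\lambda$, and $(L_0v,v)_0\le-\lambda|v|_0^2$ for $v\in\ker\ell_0$.
\item[(H2)] $Q(\xi)\ge\lambda|\xi|^4$ for $\xi\in\R^m$.
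\end{enumerate}
Hypothesis (H1) says that $U$ is a linearly stable bump of the field without adaptation whose kernel is $K/(1+g)$. Any stable bump therefore gives an example at any strength $g$, after multiplying the kernel by $1+g$.

Hypothesis (H2) says that the drift bifurcation is supercritical. By Parseval's identity,
\begin{equation}\label{eq:parseval}
|\xi|^2=\sum_{k\ne0}c_k(k\cdot\xi)^2,\qquad Q(\xi)=\sum_{k\ne0}c_k(k\cdot\xi)^4,\qquad
B_0\big(\xi,(\xi\cdot\nabla)^2U\big)=\tfrac14\nabla Q(\xi),
\end{equation}
where $c_k$ is a positive multiple of $\hat K_k|\hat F_k|^2$. Suppose $\hat K_k\ge0$ for $k\ne0$. Then $\sum c_k\le\sum c_k|k|^2=m$, and Cauchy--Schwarz gives $Q(\xi)\ge|\xi|^4/m$; compare the sign argument in \cite{kf}. This covers the cosine kernel of \cite{pe}. It also covers their periodized Mexican hat, for which $\hat K_k$ is a positive multiple of $2e^{-|k|^2}-3e^{-9|k|^2/4}$.

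\begin{theorem}\label{th:main}
There are $\ve_0,C>0$, depending only on $K$, $f$ and $\lambda$, with the following property. Let $g\ge0$ and $\beta>0$, and let $U$ be a bump satisfying (H1) and (H2). Suppose that $0<\ve\le\ve_0$ and, for some $\varphi$,
\[
g\le\beta+\ve,\qquad \|I\|\le\ve,\qquad \|u(0)-U_\varphi\|+\|z(0)-U_\varphi\|\le\ve .
\]
Put $\nu=\ve+\sqrt{g\ve}$. Then there is $\theta\in C^1([0,\infty),\R^m)$, extended by $\theta(0)$ to negative times, for which the following statements hold.
\begin{enumerate}
\item For all $t\ge0$, $\|u(t)-U_{\theta(t)}\|\le C\ve$ and $|\theta'(t)|\le C\nu$.
\item With $\xi_0=-g\,\ell_{\theta(0)}z(0)$, for all $t\ge0$,
\begin{equation}\label{eq:volterra}
\theta'=J(\theta)-g\beta\int_0^\infty e^{-\beta s}H\big(\theta(t-s)-\theta(t)\big)ds+\xi_0e^{-\beta t}+R(t),
\qquad |R(t)|\le C\ve^2 .
\end{equation}
\item Let $\Theta$ solve \eqref{eq:volterra} with $R=0$ and $\Theta=\theta$ for $t\le0$. Then $|\theta(t)-\Theta(t)|\le C\ve e^{C\nu t}$ as long as the right side is at most $1$.
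\end{enumerate}
\end{theorem}

Near the threshold the bump can move at speed $\sqrt\ve$ while its shape changes by $O(\ve)$. A direct estimate of $R$ would then give $\ve^{3/2}$, which is as large as the terms that select the speed. Statement 2 depends on a cancellation between the instantaneous and the delayed effects of the change of shape. We prove the three statements in turn, after choosing coordinates.

\subsection{Equations for Position and Shape}
The derivative of $\theta\mapsto\ell_\theta U_\varphi$ at $\varphi$ is minus the identity. By the implicit function theorem, as long as $u$ stays near the translates of $U$, there is a $C^1$ function $\theta(t)$ with $\ell_\theta u=0$ and $|\theta(0)-\varphi|\le C\ve$. Write
\[
u=U_\theta+v,\qquad p:=g(u-z)=\xi\cdot\nabla U_\theta+r,\qquad \ell_\theta v=\ell_\theta r=0 .
\]
Initially $v,p,\xi,r$ are $O(\ve)$. From now on we often omit the subscript $\theta$ on operators. Equation \eqref{eq:field} becomes
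\begin{equation}\label{eq:up}
u_t=Lv+I+n+p,\qquad p_t=g(Lv+I+n)+(g-\beta)p,
\end{equation}
where $n=K*\big(f(U_\theta+v)-f(U_\theta)-f'(U_\theta)v\big)$. Since $K$ and $f''$ are bounded, $\|n\|\le C\|v\|^2$. Using \eqref{eq:ids}, we obtain the exact system
\begin{align}
\theta'&=\xi+J(\theta)+\rho,\qquad \rho:=\ell n+B(\theta',v),\label{eq:th}\\
\xi'&=(g-\beta)\xi+gJ(\theta)+B(\theta',r)+g\,\ell n,\label{eq:xi}\\
v_t&=Lv+r+\Pi I+n-\rho\cdot\nabla U_\theta,\label{eq:v}\\
r_t&=g\big(Lv+\Pi I+\Pi n\big)+(g-\beta)r-(\xi\cdot\nabla)(\theta'\cdot\nabla)U_\theta-B(\theta',r)\cdot\nabla U_\theta .\label{eq:r}
\end{align}
When $\|v\|$ is small, \eqref{eq:th} can be solved for $\theta'$, and
\begin{equation}\label{eq:speed}
|\theta'|\le2|\xi|+C\|I\|+C\|v\|^2 .
\end{equation}

\subsection{Bounds for All Time}\label{sec:bounds}
We prove the first statement. Constants will be chosen in the following order: $\gamma$ small, $M$ large, $\Lambda\ge2$ large, and $\ve_0$ small.

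\subsubsection*{Case 1: $g\le\gamma\beta$ or $g\le\Lambda\ve$}
Consider an interval $[0,T]$ on which $\|v\|$ and $\|p\|$ are below a small fixed constant. By \eqref{eq:speed}, $|\theta'|$ is then small as well. Since $v$ is orthogonal to $\nabla U_\theta$, equation \eqref{eq:v} gives
\[
\tfrac12(|v|_\theta^2)'\le\big(-\lambda+C|\theta'|+C\|v\|\big)|v|_\theta^2+C(\|p\|+\ve)|v|_\theta .
\]
Hence $\sup\|v\|\le C_1(\ve+\sup\|p\|)$, with $C_1$ independent of $\gamma$ and $\Lambda$.

If $g\le\gamma\beta$ and $\gamma\le1/2$, then $g/(\beta-g)\le2\gamma$, and \eqref{eq:up} gives $\sup\|p\|\le C\ve+C_2\gamma\sup\|v\|$. Fix $\gamma$ so that $C_1C_2\gamma\le1/2$. Then $v$ and $p$ are $O(\ve)$. If instead $g\le\Lambda\ve$, the bound $\|z\|\le\max(\|z(0)\|,\sup\|u\|)\le C$ gives $\|p\|\le C\Lambda\ve$, with the same conclusion.

For small $\ve_0$ these bounds improve on the ones assumed, so they hold for all time. Thus in Case 1,
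\begin{equation}\label{eq:case1}
\|v\|+|\theta'|\le C\ve .
\end{equation}

\subsubsection*{Case 2: $g>\gamma\beta$ and $g>\Lambda\ve$}
Now $g/2\le\beta\le g/\gamma\le C$. Put
\[
c=\sqrt{\beta\ve},\qquad \kappa=\sqrt{\ve/\beta}\le\sqrt{2/\Lambda},\qquad\text{so that}\quad \ve=\kappa c,\quad c=\kappa\beta .
\]
Assume that on $[0,T]$
\begin{equation}\label{eq:boot}
|\xi|\le Mc,\qquad \|v\|+\|r\|\le M^3\ve .
\end{equation}
Until \eqref{eq:boot} has been improved, $C$ is independent of $M$ and $\Lambda$, while $C_M$ may depend on $M$. Any product $C_M\kappa$ can be made small by the choice of $\Lambda$.

\paragraph{The velocity changes slowly.}
From \eqref{eq:th} and \eqref{eq:speed},
\[
|\theta'|\le C_Mc,\qquad \|n\|+|\rho|\le C_Mc\ve,\qquad |\theta'-\xi|\le C_M\ve .
\]
So \eqref{eq:xi} gives $|\xi'-(g-\beta)\xi|\le C_M\beta\ve$. If $g\ge\beta$, then $(g-\beta)|\xi|\le Mc\ve\le M\beta\ve$. If $g<\beta$, variation of constants gives $(\beta-g)|\xi|\le\beta|\xi(0)|+C_M\beta\ve$. In either event
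\begin{equation}\label{eq:slowxi}
|g-\beta|\,|\xi|+|\xi'|\le C_M\beta\ve,\qquad |\xi(t)|\le C_M\ve(1+\beta t).
\end{equation}

\paragraph{The shape follows the position and velocity.}
Define elements of $\ker\ell_\theta$ by
\begin{equation}\label{eq:star}
r_*=-\beta^{-1}(\xi\cdot\nabla)^2U_\theta,\qquad v_*=-L^{-1}(r_*+\Pi I).
\end{equation}
Here $L^{-1}$ is the restriction of $(L_\theta-1+\Pi_\theta)^{-1}$. By (H1), this operator and its derivative in $\theta$ are uniformly bounded. Therefore
\begin{equation}\label{eq:stardot}
\|v_*\|+\|r_*\|\le C\Big(\frac{|\xi|^2}\beta+\ve\Big),\qquad
\|\pa_tv_*\|+\|\pa_tr_*\|\le C\frac{|\xi||\xi'|}\beta+C|\theta'|\Big(\frac{|\xi|^2}\beta+\ve\Big)\le C_Mc\ve .
\end{equation}
Let $\tilde v=v-v_*$, $\tilde r=r-r_*$ and $A=-L_\theta$. Equations \eqref{eq:v} and \eqref{eq:r} become
\[
\tilde v_t=-A\tilde v+\tilde r+f_1,\qquad \tilde r_t=-gA\tilde v+(g-\beta)\tilde r+f_2,
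\]
where
\begin{align*}
f_1&=n-\rho\cdot\nabla U_\theta-\pa_tv_*,\\
f_2&=g\Pi n-(\xi\cdot\nabla)\big((\theta'-\xi)\cdot\nabla\big)U_\theta-B(\theta',r)\cdot\nabla U_\theta-\pa_tr_* .
\end{align*}
The bounds above give $\|f_1\|+\|f_2\|\le C_Mc\ve=C_M\kappa\beta\ve$. Put $y=\tilde r-A\tilde v$ and
\[
\mathcal E=\tfrac12\big[|y|_\theta^2+\beta(\tilde v,A\tilde v)_\theta\big]+\tfrac12\big[|\tilde r|_\theta^2+g(\tilde v,A\tilde v)_\theta\big].
\]
All of $\tilde v,\tilde r,y$ lie in $\ker\ell_\theta$. By (H1), $\mathcal E$ is uniformly equivalent both to $\|\tilde v\|^2+\|\tilde r\|^2$ and to $|y|_\theta^2+|A\tilde v|_\theta^2$.

If $\theta$ is frozen and $f_1,f_2$ are omitted, then $\tilde v_t=y$ and $y_t=-\beta A\tilde v-(A+\beta-g)y$. The corresponding part of $\mathcal E'$ is
\[
-(y,Ay)_\theta-g|A\tilde v|_\theta^2+(g-\beta)\big(|y|_\theta^2+|\tilde r|_\theta^2\big)\le(-4\alpha\beta+C\ve)\mathcal E,
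\]
for some $\alpha\in(0,1/2)$ independent of $M$ and $\Lambda$. Here we used $g>\gamma\beta$ and $\beta\le C$. The motion of $\theta$ adds at most $C|\theta'|\mathcal E\le C_M\kappa\beta\mathcal E$, and $\ve=\kappa^2\beta$. For small $\kappa$ we obtain $\mathcal E'\le-2\alpha\beta\mathcal E+C_M\kappa\beta\ve\sqrt{\mathcal E}$. Since $\mathcal E(0)\le C\ve^2$,
\begin{equation}\label{eq:dev}
\|\tilde v\|+\|\tilde r\|\le C\ve e^{-\alpha\beta t}+C_M\kappa\ve .
\end{equation}
Once $C_M\kappa\le1$, the right side is at most $C\ve$. Then \eqref{eq:stardot} gives $\|v\|+\|r\|\le CM^2\ve$.

\paragraph{The speed saturates.}
Let $\mathcal H=\frac12|\xi|^2+gV(\theta)$, and note that $|gV|\le C_3c^2$. From \eqref{eq:th} and \eqref{eq:xi},
\[
\mathcal H'=(g-\beta)|\xi|^2-g|J|^2+\xi\cdot B(\theta',r)+g\,\xi\cdot\ell n-gJ\cdot\rho .
\]
By \eqref{eq:star},
\[
\xi\cdot B(\theta',r)=-\beta^{-1}Q(\xi)+\xi\cdot B(\xi,\tilde r)+\xi\cdot B(\theta'-\xi,r).
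\]
The middle term is at most $C\ve|\xi|^2$ by \eqref{eq:dev}. The last term, and the last two terms of $\mathcal H'$, are at most $C_Mc\ve^2=C_M\kappa\beta\ve^2$. With $X=|\xi|^2/c^2$, hypothesis (H2) now gives
\[
\mathcal H'\le\beta\ve^2\,(1+CX-\lambda X^2).
\]
This is negative for $X\ge X_0$, where $X_0\ge1$ does not depend on $M$. Also $X(0)\le1$ for small $\kappa$. Whenever $\mathcal H\ge(X_0/2+C_3)c^2$ we have $X\ge X_0$, so $\mathcal H$ never exceeds this value. Hence $X\le X_0+4C_3$.

Choose $M$ with $M^2\ge4(X_0+4C_3)$ and $CM^2\le M^3/2$, and then choose $\Lambda$. Both bounds in \eqref{eq:boot} are improved by a factor of two, so they hold for all time. Since $c\le\nu/\sqrt\gamma$, the first statement follows. From now on $C$ may depend on $M$ and $\Lambda$.

\subsection{The Remainder}
For the second statement, set
\[
Z(t)=z(t)-\beta\int_0^\infty e^{-\beta s}U_{\theta(t-s)}\,ds,\qquad w=\ell_\theta Z .
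\]
Then $Z_t=\beta(v-Z)$ and $Z(0)=z(0)-U_{\theta(0)}$, so $\|Z\|\le C\ve$. By \eqref{eq:ids}, $w'=-\beta w+B(\theta',Z)$, and $-gw(0)=\xi_0$. Since $\ell_\theta u=0$,
\[
\xi=-g\,\ell_\theta z=-g\beta\int_0^\infty e^{-\beta s}H\big(\theta(t-s)-\theta(t)\big)ds-gw .
\]
Substituting in \eqref{eq:th} gives \eqref{eq:volterra} with
\begin{equation}\label{eq:R}
R=\ell n+B(\theta',v)-g\int_0^te^{-\beta(t-s)}B_{\theta(s)}\big(\theta'(s),Z(s)\big)\,ds .
\end{equation}

In Case 1 the first two terms are $O(\ve^2)$ by \eqref{eq:case1}. The third is $O(\ve^2g/\beta)$. It also equals $-g(w(t)-e^{-\beta t}w(0))=O(g\ve)$. One of these two bounds is $O(\ve^2)$.

In Case 2 we may replace $\theta'$ by $\xi$ in \eqref{eq:R} at a cost $O(\ve^2)$, because $g/\beta\le2$. Next,
\[
(Z-v_*)_t=-\beta(Z-v_*)+\beta\tilde v-\pa_tv_* .
\]
Together with \eqref{eq:stardot} and \eqref{eq:dev}, this gives $\|v-v_*\|+\|Z-v_*\|\le C\ve(e^{-\alpha\beta t}+\kappa)$. Using both bounds on $\xi$, from \eqref{eq:slowxi} and \eqref{eq:boot}, we find
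\[
|\xi|\big(\|v-v_*\|+\|Z-v_*\|\big)\le C\ve^2(1+\beta t)e^{-\alpha\beta t}+Cc\kappa\ve\le C\ve^2 .
\]
So $v$ and $Z$ may both be replaced by $v_*$. With $\chi=B(\xi,v_*)$, an integration by parts yields
\begin{align*}
R&=\chi(t)-g\int_0^te^{-\beta(t-s)}\chi(s)\,ds+O(\ve^2)\\
&=\frac{\beta-g}{\beta}\,\chi(t)+\frac g\beta\Big(e^{-\beta t}\chi(0)+\int_0^te^{-\beta(t-s)}\chi'(s)\,ds\Big)+O(\ve^2).
\end{align*}
The first term is $O(\ve^2)$ by \eqref{eq:slowxi}, and $\chi(0)=O(\ve^2)$. Finally,
\[
|\chi'|\le C\big(|\xi'|\ve+|\xi||\theta'|\ve+|\xi|c\ve\big)\le C\beta\ve^2 ,
\]
so the integral is $O(\ve^2)$. This proves the second statement.

\subsection{Comparison with the Phase Model}
For the third statement, write $H(\theta)=\theta+H_3(\theta)$. Since $H$ is odd, smooth and periodic, $|DH_3(\theta)|\le C\min(1,|\theta|^2)$. Define
\begin{align*}
\zeta&=\xi_0e^{-\beta t}+g\beta\int_0^\infty e^{-\beta s}\big(\theta(t)-\theta(t-s)\big)ds,\\
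N&=J(\theta)+g\beta\int_0^\infty e^{-\beta s}H_3\big(\theta(t)-\theta(t-s)\big)ds .
\end{align*}
Then $\zeta'=g\theta'-\beta\zeta$, and so
\begin{equation}\label{eq:zeta}
\theta'=\zeta+N+R,\qquad \zeta'=(g-\beta)\zeta+g(N+R).
\end{equation}
The same equations hold for $\Theta$ with $R=0$. Let $\Delta$ denote the difference between corresponding quantities, and let $Y=\sup(|\Delta\theta|+|\Delta\zeta|/\nu)$, with all suprema taken over $[0,t]$. We claim that, as long as $\sup|\Delta\theta'|\le\nu$,
\begin{equation}\label{eq:DN}
\sup|\Delta N|\le C\ve(Y+\ve).
\end{equation}

Suppose first that $g\ge\Lambda'\ve$ for a large constant $\Lambda'$. Then $\beta\ge g/2$ and $\nu\le2\sqrt{g\ve}\le2g$. Both paths have speed $O(\nu)$, so
\[
\sup|\Delta N|\le C\ve Y+C\frac{g\nu^2}{\beta^3}\sup|\Delta\theta'|
\le C\ve Y+C\frac\ve g\big(\nu Y+\sup|\Delta N|+\ve^2\big).
\]
This gives \eqref{eq:DN} when $\Lambda'$ is large. If $g\le\Lambda'\ve$, then \eqref{eq:DN} follows from the global Lipschitz bound on $H_3$.

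Since $g-\beta\le\ve\le\nu$ and $g\ve\le\nu^2$, equations \eqref{eq:zeta} and \eqref{eq:DN} give
\[
|\Delta\theta'|\le C\nu(Y+\ve),\qquad Y(t)\le C\nu\int_0^t(Y+\ve)\,ds .
\]
Gronwall's inequality yields $Y+\ve\le\ve e^{C\nu t}$. It also shows that $|\Delta\theta'|<\nu$ persists while $C\ve e^{C\nu t}<1$. This completes the proof of Theorem~\ref{th:main}.\qed

\begin{remark}
The regime of \cite{pe}, where $g$, $\beta$ and $I$ are fixed multiples of $\ve$, lies in Case 1 for a suitable $\Lambda$. It therefore does not require (H2). In that regime $U$ may be taken within $O(\ve)$ of the bump at $g=0$, and this replacement changes the right side of \eqref{eq:volterra} by $O(\ve^2)$. Their equation thus holds in the slow time $\ve t$ with a remainder $O(\ve)$ for all time.
\end{remark}

\begin{remark}
The threshold $g=\beta$ is sharp. Fix $g>\beta$ and $I=0$, and take $u(0)=U$, $z(0)=U-\ve\,\pa_1U/\|\pa_1U\|$. Suppose that statement 1 held as $\ve\to0$. Integrating the equation for $z$ would give $\|p\|=O(\sqrt\ve)$ for all time. Then \eqref{eq:xi} and \eqref{eq:speed} give $|\xi|'\ge\frac12(g-\beta)|\xi|-C\ve^2$. Since $|\xi(0)|$ is a positive multiple of $\ve$, $\xi$ would be unbounded, a contradiction.
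\end{remark}

\subsection{The Phase Model near the Threshold}\label{sec:slow}
To construct invariant sets of \eqref{eq:field} we need a reduction that is also accurate in $C^1$. Fix any $\beta>0$, and let $U$ be a bump for $g=\beta$ satisfying (H1) and (H2). The operator $L_0$ is a compact perturbation of $-(1+g)$ whose kernel consists of odd functions. It is therefore invertible on symmetric continuous functions, and $U$ continues smoothly in $g$. We work in $C(\Omega)$ and set
\begin{equation}\label{eq:scaling}
g=\beta+\sigma\ve,\qquad I=\ve I_0,\qquad \ve=\delta^2,\qquad \xi=\delta\eta,\qquad \tau=\delta t .
\end{equation}
Let $V_0$ be the potential of $I_0\in C(\Omega)$. Both $V_0$ and $Q$ are computed at $g=\beta$, and a dot denotes $d/d\tau$.

\begin{proposition}\label{pr:slow}
For $\eta,\sigma$ in given bounded sets and small $\delta>0$, there is a $C^2$ system
\begin{equation}\label{eq:slow}
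\dot\theta=\eta-\delta\nabla V_0(\theta)+O(\delta^2),\qquad
\dot\eta=-\beta\nabla V_0(\theta)+\delta\Big(\sigma\eta-\frac{\nabla Q(\eta)}{4\beta}\Big)+O(\delta^2),
\end{equation}
with $\theta\in\Omega$ and remainders measured in $C^2$, whose compact invariant sets lift to compact invariant sets of \eqref{eq:field}. On these sets $u=U_\theta+O(\ve)$ uniformly. A periodic orbit that is asymptotically stable for \eqref{eq:slow} is so for \eqref{eq:field}.
\end{proposition}

\begin{proof}
We use Fenichel's theorem with a Banach space of fast variables. It goes back to \cite[Ch.~9]{henry}, and we quote it in the form of \cite[Theorems 1.1 and 1.2]{dab}. Consider a smooth system $x'=\mathcal F(x,y,\delta)$, $y'=\delta\mathcal G(x,y,\delta)$, with $x$ in a Banach space and $y\in\R^n$. Suppose that $\mathcal F(h_0(y),y,0)=0$ over a compact set, with $h_0$ smooth, and that the spectra of $D_x\mathcal F$ at these points lie uniformly to the left of the imaginary axis. Then for each $k\ge2$ there is a $C^k$ function $h(y,\delta)$ with $h(\cdot,0)=h_0$ whose graph is locally invariant for small $\delta>0$. Each nearby orbit approaches an orbit on the graph exponentially, as long as the latter stays over the compact set.

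Put $v=\delta^2\hat v$ and $r=\delta^2\hat r$. Then $n/\delta^4$ is smooth in all variables, and \eqref{eq:th}--\eqref{eq:r} become the smooth system
\begin{align*}
\theta'&=\delta\big(\eta-\delta\nabla V_0+O(\delta^2)\big),&
\hat v_t&=L\hat v+\hat r+\Pi I_0+O(\delta),\\
\eta'&=\delta\big(-\beta\nabla V_0+\delta\sigma\eta+\delta B(\eta,\hat r)+O(\delta^2)\big),&
\hat r_t&=\beta(L\hat v+\Pi I_0)-(\eta\cdot\nabla)^2U_\theta+O(\delta).
\end{align*}
To place the fast variables in a fixed space, adjoin $a_1,a_2\in\R^m$ with $a_i'=-a_i$, and use
\[
x=(\hat v+a_1\cdot\nabla U_\theta,\ \hat r+a_2\cdot\nabla U_\theta)\in C(\Omega)^2 .
\]
The $a_i$ vanish on every compact invariant set. To place the slow variables in $\R^n$, regard each $\theta_i$ as the polar angle in an annulus, with the radius constant in time. Include $\sigma$ as another constant slow variable.

At $\delta=0$ the fast system is affine. Its equilibrium has $\hat r=-\beta^{-1}(\eta\cdot\nabla)^2U_\theta$, as in \eqref{eq:star}. Its spectrum consists of $-1$ and the roots of $s^2+as+a\beta$, where $a$ ranges over the spectrum of $-L$ on $\ker\ell$. The latter spectrum is the same in $C(\Omega)$ as in $L^2$, since $L+1+g$ is compact and smoothing. By (H1) it is a compact subset of $(0,\infty)$, so the theorem applies. Substituting $\hat r=-\beta^{-1}(\eta\cdot\nabla)^2U_\theta+O(\delta)$ and using \eqref{eq:parseval} gives \eqref{eq:slow}.
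\end{proof}

At $\delta=0$, system \eqref{eq:slow} is Hamiltonian, with energy
\begin{equation}\label{eq:ham}
E=\tfrac12|\eta|^2+\beta V_0(\theta).
\end{equation}
For $\delta>0$ we have $\dot E=\delta\big(\sigma|\eta|^2-Q(\eta)/\beta-\beta|\nabla V_0|^2\big)+O(\delta^2)$. Given a smooth family $\Gamma_E$ of periodic orbits of \eqref{eq:ham}, define
\[
S(E)=\oint_{\Gamma_E}|\eta|^2d\tau,\qquad
\Sigma(E)=\frac1{S(E)}\oint_{\Gamma_E}\Big(\frac{Q(\eta)}\beta+\beta|\nabla V_0|^2\Big)d\tau>0 .
\]
Over one circuit starting on $\Gamma_E$, the energy changes by
\begin{equation}\label{eq:balance}
\delta\,S(E)\big(\sigma-\Sigma(E)\big)+O(\delta^2).
\end{equation}

\section{The Ring Domain}\label{sec:ring}
Let $m=1$, in the setting of Section~\ref{sec:slow}. An oscillation of \eqref{eq:ham} inside a well corresponds to a sloshing bump. A rotation corresponds to a bump that circles the ring at a periodically varying speed.

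\begin{theorem}\label{th:ring}
Suppose that $\Sigma(E_0)=\sigma$ and $\Sigma'(E_0)\ne0$. For small $\ve$, the field \eqref{eq:field} with parameters \eqref{eq:scaling} has a periodic solution whose orbit in $(\theta,\eta)$ is within $O(\sqrt\ve)$ of $\Gamma_{E_0}$. It is orbitally asymptotically stable if $\Sigma'(E_0)>0$, and unstable otherwise.
\end{theorem}

\begin{proof}
This is the classical Poincar\'e--Pontryagin argument. Use $E$ as the coordinate on a transversal to $\Gamma_{E_0}$. Divide \eqref{eq:balance} by $\delta$ and apply the implicit function theorem. The return map has a fixed point at $E_0+O(\delta)$, with multiplier $1-\delta S(E_0)\Sigma'(E_0)+O(\delta^2)$. Now apply Proposition~\ref{pr:slow}.
\end{proof}

We give two applications. Integration by parts shows that
\[
\Sigma=\frac{\oint\big(Q(1)\eta^3/\beta+V_0''\eta\big)d\theta}{\oint\eta\,d\theta},\qquad \eta^2=2(E-\beta V_0).
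\]
For rotations, $\Sigma/E$ is analytic in $1/E$ at zero, with value $2Q(1)/\beta$. So for every $I_0$ and every sufficiently large $\sigma$, a stable traveling bump exists for small $\ve$.

Next let $V_0=-q\cos\theta$ with $q>0$, and suppose $\hat K_k\ge0$ for $k\ne0$, so that $Q(1)\ge1$. Along the oscillations, $\Sigma\to q$ at the bottom of the well, in agreement with the Hopf point of \cite{pe}. At the separatrix $\eta=\pm2\sqrt{\beta q}\cos(\theta/2)$, we have $\Sigma\to q(8Q(1)+1)/3\ge3q$. By Sard's theorem, almost every $\sigma$ between these limits is attained at a point where $\Sigma'>0$. Each such $\sigma$ gives a stable sloshing solution of the full field for small $\ve$.

\section{The Torus Domain}\label{sec:torus}
For $m=2$ the Hamiltonian \eqref{eq:ham} has two degrees of freedom, which leaves room for chaos.

\begin{theorem}\label{th:chaos}
Let $m=2$ and $\beta>0$, and let $U$ be a bump for $g=\beta$ satisfying (H1) and (H2). Assume that $\io F\cos x_1\,dx\ne0$ and that $f$ is affine on no interval. Then there is an open dense set $\mathcal I\subset C(\Omega)$ with the following property. For each $I_0\in\mathcal I$ there are a nonempty open interval of values $\sigma>0$ and a number $\ve_1>0$ such that, whenever
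\[
g=\beta+\sigma\ve,\qquad I=\ve I_0,\qquad 0<\ve<\ve_1,
\]
the field \eqref{eq:field} has a compact invariant set on which the flow is a suspension of the full shift on two symbols. On this set the topological entropy is positive, and $u$ is uniformly within $O(\ve)$ of a translate of $U$.
\end{theorem}

The integral condition holds if $U$ is nonincreasing in $x_1$ on $(0,\pi)$. The condition on $f$ holds for every analytic sigmoid. The rate $\beta$ may be small, as in \cite{pe}, or of order one.

We define $\mathcal I$ as the set of $I_0$ for which \eqref{eq:ham} has a periodic orbit $\Gamma_{E_0}$ that is hyperbolic in its energy level, has a transverse homoclinic orbit in that level, and satisfies $\Sigma'(E_0)\ne0$ along its continuation in $E$. These properties survive $C^3$-small changes of $V_0$. The map $I_0\mapsto V_0$ is continuous from $C(\Omega)$ to $C^3(\Omega)$, so $\mathcal I$ is open. We show first that inputs in $\mathcal I$ give horseshoes, and then that $\mathcal I$ is dense.

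\subsection{Chaos in the Neural Field}
Let $I_0\in\mathcal I$, and let $\sigma$ range over a small closed interval about $\Sigma(E_0)$. Reversing time in \eqref{eq:slow} reverses the sign of \eqref{eq:balance} and preserves transverse homoclinic orbits. We may therefore assume that the leading term of \eqref{eq:balance} decreases through zero.

Consider the return map to a three-dimensional transversal to $\Gamma_{E_0}$. At $\delta=0$ it has an arc of fixed points parametrized by $E$. This arc is normally hyperbolic, with one stable and one unstable direction. The unstable manifold of $\Gamma_{E_0}$ is transverse to its stable manifold within the energy level. It is therefore transverse in the full phase space to the hypersurface $\bigcup_EW^s(\Gamma_E)$.

For small $\delta$, the arc, its local stable manifold and its unstable fibers persist as locally invariant objects and vary continuously in $C^1$ \cite{fenichel,hps}. On the perturbed arc the return map is
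\[
E\mapsto E+\delta S(E)(\sigma-\Sigma(E))+o(\delta)\quad\text{in }C^1 .
\]
It has a hyperbolic fixed point that attracts a subarc of length independent of $\delta$. The stable manifold of this fixed point consequently contains the local stable manifold of the whole subarc. Its unstable manifold is its unstable fiber. These two manifolds are $C^1$-close to the transverse pair above, so they still intersect transversely.

Thus \eqref{eq:slow} has a hyperbolic periodic orbit with a transverse homoclinic orbit. The Smale--Birkhoff theorem \cite{gh} gives a suspended full shift, which lifts to \eqref{eq:field} by Proposition~\ref{pr:slow}. The lift is injective. Indeed, the first Fourier coefficients of $F$ in both directions are nonzero, so $(u,z)$ determines $\theta\in\Omega$, and then $\eta=\delta^{-1}g\,\ell_\theta(u-z)$.

\subsection{Density of the Inputs}
We look at a resonance at high energy, detect splitting of separatrices by the Poincar\'e--Melnikov method, and continue analytically to the given input. Some care is needed because an input can produce only those Fourier modes of $V_0$ that occur in $F$.

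\paragraph{Available modes.}
There is $l\in\mathbb Z^2$ with $l_1l_2\ne0$ and $\hat F_l\ne0$. Otherwise $\pa_1\pa_2F=0$, and then $\pa_1\pa_2U=0$ by \eqref{eq:bump}. It follows that $f''(U)\,\pa_1U\,\pa_2U=0$. By symmetry $U=\phi(x_1)+\phi(x_2)$ with $\phi$ nonconstant, so $\pa_1U\,\pa_2U\ne0$ on a nonempty open set. Then $f''$ vanishes on an interval, contrary to hypothesis.

Hence small changes of $I_0$ can add small multiples of $\cos\theta_1$, $\sin\theta_1$ and $\cos(l\cdot\theta)$ to $V_0$.

By approximation, assume that $I_0$ is a trigonometric polynomial. Write $\beta V_0=W(\theta_1)+W_1(\theta)$, where $W_1$ has mean zero in $\theta_2$. For almost every $(a_1,a_2)$, the function $W+a_1\cos\theta_1+a_2\sin\theta_1$ is Morse, by parametric transversality. Its maximum value is convex in $(a_1,a_2)$, hence differentiable almost everywhere, and at points of differentiability the maximizer is unique. So we may assume that $W$ has a unique global maximum point $x_*$, and that it is nondegenerate.

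Consider the potentials
\[
W_b(\theta)=W(\theta_1)+b_1W_1(\theta)+b_2\cos(l\cdot\theta),\qquad b\in(-2,2)^2 .
\]
Each is $\beta$ times the potential of an input, and these inputs tend to $I_0$ as $b\to(1,0)$. It suffices to show that they belong to $\mathcal I$ for a dense set of $b$.

\paragraph{A hyperbolic orbit for every $b$.}
Take $E=\max W+\omega^2/2$ with $\omega$ large. Where $\eta_1$ is bounded and $\eta_2>0$, we have $\eta_2=\omega+O(1/\omega)$. In the time $s=\theta_2/\omega$,
\[
\frac{d\theta_1}{ds}=\eta_1+O(\omega^{-2}),\qquad
\frac{d\eta_1}{ds}=-\pa_1W_b(\theta_1,\omega s)+O(\omega^{-2}).
\]
Replace $\eta_1$ by $\eta_1+\omega^{-1}\int_0^{\theta_2}\pa_1(W_b-W)$. The system then differs from the pendulum $d^2x/ds^2=-W'(x)$ by $O(1/\omega)$, in $C^2$ with respect to $(\theta_1,\eta_1)$ and uniformly in $b$. The pendulum has a saddle at $x_*$ and a separatrix $x(s)$ from $x_*$ to $x_*+2\pi$, which we normalize by $x(0)=x_*+\pi$.

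Compare the two flow maps over a whole number of forcing periods of total length between $1$ and $2$. The stable manifold theorem gives the following for all large $\omega$ and all $b$. There is a hyperbolic periodic orbit $\Gamma$ near $\theta_1=x_*$, with positive multipliers. One branch of its unstable manifold and one branch of its stable manifold follow the separatrix. They meet $\{\theta_1=x_*+\pi\}$ in circles
\[
\eta=\eta^u(\theta_2,b),\qquad \eta=\eta^s(\theta_2,b).
\]
The system is analytic. Hence $\Gamma$ is analytic in $(E,b)$, and the splitting $d=\eta_1^u-\eta_1^s$ is analytic in $(\theta_2,b)$.

\paragraph{The splitting is nonzero.}
At $b=0$ the function $\eta_1^2/2+W(\theta_1)$ is conserved. For $b_1=0$ its time derivative is $b_2l_1\eta_1\sin(l\cdot\theta)$. Melnikov's formula \cite{gh} therefore reads
\[
x'(0)\,\frac{\pa d}{\pa b_2}(\theta_2,0)
=l_1\operatorname{Im}\Big(e^{il_2\theta_2}\int_{-\infty}^\infty x'(s)e^{il_1x(s)}e^{il_2\omega s}\,ds\Big).
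\]
The integral is the Fourier transform of a nonzero, exponentially decaying function. It is analytic in $\omega$ and has isolated zeros. Fix a large $\omega$ at which it does not vanish. Then $d$ is not identically zero, so $d(\cdot,b)\not\equiv0$ for an open dense set of $b$.

At $b=0$ the orbit $\Gamma$ is the line $\theta_1=x_*$, $\eta=(0,\omega)$, along which the gradient of the potential vanishes. There $\Sigma=Q(0,1)\omega^2/\beta$, so $\Sigma'(E)=2Q(0,1)/\beta>0$. By analyticity, $\Sigma'(E)\ne0$ for an open dense set of $b$. Fix $b$ in both sets.

\paragraph{The manifolds cross.}
The stable and unstable manifolds of $\Gamma$ are invariant surfaces in an energy level, so the form $\eta\cdot d\theta$ is closed on each. Its integrals over the two circles both equal its integral over $\Gamma$. Since $\theta_1$ is constant on the circles,
\[
\int_0^{2\pi}(\eta_2^u-\eta_2^s)\,d\theta_2=0 .
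\]
Moreover $|\eta^u|=|\eta^s|$, and all four components are positive. Thus $\eta_2^u-\eta_2^s$ has the sign of $-d$, and $d(\cdot,b)$ must change sign. Being analytic, it has a zero of finite odd order.

The return map to $\{\theta_2=0\}$ in the energy level is analytic and area preserving. We have shown that the invariant curves of its hyperbolic fixed point cross with finite odd order. Lemma~\ref{le:cross} in the appendix gives a transverse homoclinic orbit to $\Gamma$. So the input lies in $\mathcal I$, and the proof of Theorem~\ref{th:chaos} is complete.\qed

\section{Discussion}
The equation of Park and Ermentrout holds well beyond the scaling in which it was derived. Under (H1) and (H2), it is enough that the input be weak, that the initial state be close to the bump, and that $g$ exceed $\beta$ by at most a small amount. The only change needed in its coefficients is to compute them from the bump \eqref{eq:bump}. Near $g=\beta$ the bump behaves as a particle with inertia. This explains why a very weak input can produce chaos on the torus.

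Several questions remain open. Theorem~\ref{th:main} does not cover $g-\beta$ of order one, which includes the slow but strong adaptation of \cite{pinto}. We have not treated heterogeneous connections, for which the force on the bump need not be a gradient. The horseshoes of Theorem~\ref{th:chaos} are not attractors, so we have not proved the existence of the chaotic attractors seen numerically in \cite{pe}. Nor does a statement about generic inputs settle their particular choice of input. Finally, \eqref{eq:slow} is two-dimensional on the ring, so the chaos they observe there must be sought outside this scaling.

\appendix
\section{Crossings of Finite Order}
The following fact is classical; see Churchill and Rod \cite{cr}. We include a proof because we need the transverse orbit to be homoclinic to the original fixed point.

\begin{lemma}\label{le:cross}
Let an analytic area preserving map of a surface have a hyperbolic fixed point with positive multipliers. If its stable and unstable curves cross with finite odd order at a homoclinic point, then it has a transverse homoclinic point.
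\end{lemma}

\begin{proof}
By Moser's theorem \cite{moser}, there are analytic local coordinates in which the map is
\[
(x,y)\mapsto\big(xe^{-\psi(xy)},\,ye^{\psi(xy)}\big),\qquad \psi(0)>0 .
\]
Along the homoclinic orbit, an arc of the unstable curve crosses the stable axis at some $(x_0,0)$. Likewise an arc of the stable curve crosses the unstable axis at some $(0,y_0)$. After reflections, $x_0,y_0>0$.

The order $j$ of the crossing is odd, so both arcs enter the positive quadrant. There they can be parametrized by $h=xy$, as $x=x_u(h)$ and $y=y_s(h)$ respectively. The functions $x_u$ and $y_s$ are positive and analytic in $h^{1/j}$.

The map preserves $h$. The $N$th image of the first arc therefore meets the second at the small zeros of
\[
\Phi_N(h)=\log h+N\psi(h)-\log\big(x_u(h)y_s(h)\big),
\]
and simple zeros are transverse intersections. We have $\Phi_N(h)\to-\infty$ as $h\to0$, while $\Phi_N(e^{-N\psi(0)/2})>0$ for large $N$. At a zero between these points,
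\[
h\Phi_N'(h)=1+Nh\psi'(h)+O(h^{1/j}),
\]
which tends to $1$ as $N\to\infty$. The zero is thus simple for large $N$.
\end{proof}

\end{document}
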